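\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{corollary}[claim]{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[claim]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\reals{\mathbb{R}}
\def\complex{\mathbb{C}}
\def\E{\mathbb{E}}
\def\pE{\widetilde{\mathbb{E}}}
\def\eps{\varepsilon}
\def\id{{\rm I}}
\def\sT{{\sf T}}
\def\Tr{{\rm Tr}}
\def\SoS{{\sf SoS}}
\def\Ring{{\sf R}}
\def\cT{\mathcal{T}}
\def\cK{\mathcal{K}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}
\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}
\def\bM{\mathbf{M}}
\def\bO{\mathbf{O}}
\def\bP{\mathbf{P}}
\def\bT{\mathbf{T}}
\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bc{\mathbf{c}}
\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}
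\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}

\title{Approximating the tensor operator norm\\ beyond the square-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how well the operator norm of an arbitrary tensor of order $k$ and dimension $n$ can be
approximated in polynomial time. Up to logarithms, known algorithms achieve the ratio
$n^{(k-2)/2}$, which is $\sqrt{n}$ for order three. Polynomially better ratios have required either
superpolynomial time or assumptions on the input, such as randomness.

We give a deterministic spectral algorithm with ratio $O(n^{3(k-2)/8+\eps})$, which runs in
polynomial time for all fixed $k\ge 3$ and $\eps>0$. It applies tensor unfolding to a ring-shaped
network of copies of the input, and returns an upper bound on the norm. The analysis compares this
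bound with the norms of Kronecker powers of the input.

For order three, we deduce that the sum-of-squares relaxation of degree $O(1/\eps)$ has
integrality gap $O(n^{3/8+\eps})$, and that the tensor nuclear norm can be approximated within the
same factor. The value of the best separable state problem can be approximated within
$O(n^{3/4+\eps})$.
\end{abstract}

\section{Introduction}

The operator norm of a matrix is its largest singular value, and is easy to compute. For a tensor
$\bX\in\bigotimes^k\reals^n$, the corresponding quantity is
\begin{align}\tag*{Operator Norm}\label{eq:Op}
\|\bX\|_{op}\equiv\max\big\{\<\bX,\bu_1\otimes\cdots\otimes\bu_k\>\;:\;\;
\|\bu_1\|_2=\dots=\|\bu_k\|_2=1\big\}\, .
\end{align}
It is also called the spectral or injective norm. It determines the quality of the best rank-one
approximation of $\bX$, the largest absolute value of a homogeneous polynomial on the sphere, and
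the geometric entanglement of a quantum state. For $k\ge 3$ it is NP-hard to compute \cite{HL13}.
Under the exponential time hypothesis, it cannot even be approximated within a constant factor in
polynomial time \cite{HM13}.

We say that an algorithm has \emph{ratio} $\alpha$ if, on every input $\bX$, it returns a number
$Q$ with
\begin{align}
\|\bX\|_{op}\le Q\le \alpha\,\|\bX\|_{op}\, .
\end{align}
Elementary linear algebra gives $\alpha=n^{(k-2)/2}$ \cite{HLZ10}. To our knowledge, all later
improvements that run in polynomial time and apply to every tensor gain at most powers of
$\log n$ \cite{So11,BGGLT17,HHJL23,HKPT24}.

Random tensors behave differently. Montanari and Richard \cite{MR14} analyzed \emph{tensor
unfolding} in a Gaussian model. The idea is to arrange the entries of $\bX$ in a matrix that is as
square as possible, so that rank-one tensors become rank-one matrices, and then to use the spectrum
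of this matrix. For Gaussian tensors of even order this loses only a factor $n^{(k-2)/4}$. A
refinement achieves the same exponent for odd orders \cite{HSS15}. These results use random matrix
theory, and they leave open the following question:
\emph{can the exponent $(k-2)/2$ be lowered, in polynomial time, with no assumption on $\bX$?}

We show that it can. We keep the square unfolding, but apply it to a larger tensor whose entries
are polynomials in those of $\bX$. Our results are as follows.
\begin{description}
\item[Order three.] Let $\bX$ be symmetric, with slices $\bX_1,\dots,\bX_n\in\reals^{n\times n}$.
For an even integer $m$, form the $n^m\times n^m$ matrix
\begin{align}\tag*{Ring Unfolding}\label{eq:Ring}
\bM=\sum_{i_1,\dots,i_m}\Tr\big(\bX_{i_1}\bX_{i_2}\cdots\bX_{i_m}\big)\;
\bX_{i_1}\otimes\bX_{i_2}\otimes\cdots\otimes\bX_{i_m}\, .
\end{align}
We prove that
\begin{align}
\|\bX\|_{op}\le\|\bM\|_{op}^{1/(2m)}\le 27\,n^{3/8+1/(2m)}\,\|\bX\|_{op}\, .
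\end{align}
The same construction handles non-symmetric and rectangular tensors (Theorem \ref{th:Three}).

\item[Higher orders.] A similar step lowers the order of any symmetric tensor by one. Applying it
recursively gives ratio $O(n^{3(k-2)/8+\eps})$ in polynomial time, for all fixed $k\ge 3$ and
$\eps>0$ (Theorem \ref{th:General}).

\item[Sum of squares.] For $k=3$, the bound given by \ref{eq:Ring} has a sum-of-squares proof of
degree $4m$. Hence the standard semidefinite relaxation of degree $O(1/\eps)$ has ratio
$O(n^{3/8+\eps})$ (Theorem \ref{th:SoS}). By duality, the nuclear norm can be approximated within
the same factor.

\item[Separable states.] Let $\bP$ be a positive semidefinite operator on
$\complex^n\otimes\complex^n$. Its largest expectation in a product state can be approximated
within a factor $O(n^{3/4+\eps})$ in polynomial time (Corollary \ref{cor:Sep}). The largest
eigenvalue of $\bP$ only gives a factor $n$.
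\end{description}

The table compares worst-case ratios, omitting factors that depend only on $k$.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Time & Order $3$ & Order $k$\\
\hline
Singular value decompositions \cite{HLZ10} & polynomial & $n^{1/2}$ & $n^{(k-2)/2}$\\
Sphere covering \cite{So11,HHJL23} & polynomial & $(n/\log n)^{1/2}$ & $(n/\log n)^{(k-2)/2}$\\
Degree-$D$ relaxations \cite{BGGLT17} & $n^{O(D)}$ & $(n/D)^{1/2}$ & $(n/D)^{(k-2)/2}$\\
Ring unfolding (this paper) & polynomial & $n^{3/8+\eps}$ & $n^{3(k-2)/8+\eps}$\\
\hline
\end{tabular}
\end{center}

There are two limitations. Our algorithm approximates the \emph{value} of the norm and, unlike the
earlier ones, does not return vectors $\bu_1,\dots,\bu_k$ that attain the stated ratio. Also, we do
not claim that the exponent $3(k-2)/8$ is optimal.

Section \ref{sec:Kron} states the bound on Kronecker powers that drives the analysis.
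Section \ref{sec:Ring} presents the algorithm, and Section \ref{sec:SoS} treats semidefinite
relaxations. The longer proofs are in the appendices.

\subsection{Notations}

Vectors are written in lower-case boldface, matrices and tensors in upper-case boldface, and
$[n]=\{1,\dots,n\}$. The entrywise inner product is $\<\cdot,\cdot\>$. The associated norm is
$\|\cdot\|_2$ for vectors and $\|\cdot\|_F$ otherwise. The definition of $\|\cdot\|_{op}$ extends to
$\reals^{n_1}\otimes\cdots\otimes\reals^{n_k}$, whose $k$ factors we call \emph{modes}.

We denote by $\bX(\bw_1,\dots,\bw_r)$ the tensor of order $k-r$ obtained by contracting the first
$r$ modes of $\bX$ with the vectors $\bw_1,\dots,\bw_r$. By definition of the operator norm,
\begin{align}\label{eq:Contract}
\|\bX(\bw_1,\dots,\bw_r)\|_{op}\le\|\bX\|_{op}\,\|\bw_1\|_2\cdots\|\bw_r\|_2\, .
\end{align}

A tensor in $\bigotimes^k\reals^n$ is \emph{symmetric} if it is invariant under permutations of the
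modes. For such a tensor, a theorem of Banach \cite{Ban38} states that
\begin{align}\label{eq:Banach}
\|\bX\|_{op}=\max\big\{|\<\bX,\bv^{\otimes k}\>|\;:\;\|\bv\|_2=1\big\}\, .
\end{align}
As in \cite{MR14}, we write $\bX\{\bv\}\in\reals^n$ for the contraction of $\bX$ with $k-1$ copies
of $\bv$. By Lagrange multipliers, a maximizer in Eq.~(\ref{eq:Banach}) is a fixed point of power
iteration, up to scaling:
\begin{align}\label{eq:FixedPoint}
\bX\{\bv\}=\beta\,\bv\, ,\qquad |\beta|=\|\bX\|_{op}\, .
\end{align}

The \emph{Kronecker product} of two tensors of order $k$ is the tensor of order $k$ with entries
\begin{align}
(\bX\boxtimes\bY)_{(i_1,j_1),\dots,(i_k,j_k)}=\bX_{i_1,\dots,i_k}\,\bY_{j_1,\dots,j_k}\, .
\end{align}
We write $\bX^{\boxtimes p}$ for the product of $p$ copies of $\bX$. Its $j$-th mode is
$(\reals^{n_j})^{\otimes p}$, and it is symmetric when $\bX$ is. For matrices we use the usual
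symbol $\otimes$.

Running times count arithmetic operations, and we treat the operator norm of a matrix as computable
in polynomial time. Computing it within a factor $2$ would change our ratios by at most a factor
$2$.

\section{Kronecker powers}\label{sec:Kron}

The operator norm of matrices is multiplicative under Kronecker products. For $k\ge 3$ this fails,
because the maximizing vectors for $\bX^{\boxtimes p}$ need not factorize over the $p$ copies. We
define the growth rate
\begin{align}
\rho(\bX)\equiv\sup_{p\ge 1}\|\bX^{\boxtimes p}\|_{op}^{1/p}\;\ge\;\|\bX\|_{op}\, .
\end{align}
This quantity behaves well under the operations that our algorithm performs.

\begin{lemma}\label{lem:Contract}
For any $q\ge 1$ and any vector $\bc$ in the first mode of $\bX^{\boxtimes q}$, we have
$\rho\big(\bX^{\boxtimes q}(\bc)\big)\le\|\bc\|_2\,\rho(\bX)^q$.
\end{lemma}
\begin{proof}
The $p$-th Kronecker power of $\bX^{\boxtimes q}(\bc)$ is $\bX^{\boxtimes pq}(\bc^{\otimes p})$. By
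Eq.~(\ref{eq:Contract}), its operator norm is at most $\|\bc\|_2^p\,\rho(\bX)^{pq}$.
\end{proof}

We will compare the output of the algorithm with $\rho(\bX)$, and then return to $\|\bX\|_{op}$
through the next result.

\begin{theorem}\label{th:Kron}
For every $k\ge 3$ and every $\bX\in\reals^{n_1}\otimes\cdots\otimes\reals^{n_k}$,
\begin{align}
\rho(\bX)\le 3^k\,(n_1n_2\cdots n_{k-2})^{1/4}\,\|\bX\|_{op}\, .
\end{align}
\end{theorem}

Appendix \ref{app:Kron} contains the proof, whose plan is as follows. We maximize over the vectors
for $p$ copies, and also over a penalized linear change of coordinates in each copy. Optimality in
these extra variables forces a sparse random set $S$ of copies to be nearly uncorrelated. We then
unfold each maximizing vector into a matrix, with rows indexed by the copies in $S$, and apply the
Cauchy--Schwarz inequality. The copies outside $S$ are paired with their mirror images, and so form
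another Kronecker product. The copies in $S$ can be bounded one at a time.

\begin{remark}
The exponent $1/4$ cannot be improved. Let $\boldsymbol{\iota}=\sum_{a\in[n]}\be_a\otimes\be_a$,
which has norm $\sqrt{n}$. For $\bX\in\bigotimes^k\reals^n$ we have
$\<\bX^{\boxtimes 2},\boldsymbol{\iota}^{\otimes k}\>=\|\bX\|_F^2$, and hence
$\rho(\bX)\ge n^{-k/4}\|\bX\|_F$. If $\bX$ has independent standard normal entries and $k$ is
fixed, then with high probability $\|\bX\|_F$ is of order $n^{k/2}$ and $\|\bX\|_{op}$ is of order
$\sqrt{n}$, see for instance \cite{KT22}. So $\rho(\bX)/\|\bX\|_{op}$ is of order $n^{(k-2)/4}$,
which is the unfolding threshold of \cite{MR14}.
\end{remark}

\subsection{Historical background}

For $k=3$, the growth rate $\rho$ has been studied in quantum information theory, where it describes
the largest output eigenvalue of tensor powers of a channel. Werner and Holevo \cite{WH02} showed
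that multiplicativity fails. Hayden and Winter \cite{HW08} obtained polynomially large violations by
pairing a random channel with its complex conjugate, which is the computation in the remark above.
Montanaro \cite{Mon13} bounded all tensor powers of a random channel, and asked about bounds valid
for every channel. Theorem \ref{th:Kron} is a worst-case bound of this type, in the
dimension-dependent form that we need.

Two ingredients of its proof are borrowed. Pairing a configuration with its mirror image is the
basic step of reflection positivity arguments in statistical mechanics. Decoupling a sparse set of
subsystems by means of an informationally complete measurement is familiar from quantum de Finetti
theorems \cite{KR05,BH13}.

\section{Ring unfolding}\label{sec:Ring}

Suppose that we knew a short vector $\bc$ having a large inner product with $\bv^{\otimes q}$, where
$\bv$ is the unknown maximizer. Contracting $\bX^{\boxtimes q}$ with $\bc$ would remove one mode and
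retain much of the optimal value. The next lemma builds such a vector from $\bX$ alone.

Let $\bX\in(\reals^n)^{\otimes r}\otimes\reals^d\otimes\reals^d$, and assume that its slices
$\bX_i\in\reals^{d\times d}$, $i\in[n]^r$, are symmetric matrices. Throughout, $m\ge 2$ is an even
integer. The \emph{ring vector} $\bc\in(\reals^n)^{\otimes rm}$ has entries
\begin{align}\label{eq:RingVector}
\bc_{i_1,\dots,i_m}=\Tr\big(\bX_{i_1}\bX_{i_2}\cdots\bX_{i_m}\big)\, ,\qquad
i_1,\dots,i_m\in[n]^r\, .
\end{align}

\begin{lemma}\label{lem:Ring}
Let $\bv\in\reals^n$, and let $\bA=\bX(\bv,\dots,\bv)\in\reals^{d\times d}$ be the contraction with
$r$ copies of $\bv$. Then
\begin{align}
\<\bc,\bv^{\otimes rm}\>&=\Tr(\bA^m)\ge\|\bA\|_{op}^m\, ,\label{eq:RingLower}\\
\|\bc\|_2&\le d\;n^{rm/4}\,\rho(\bX)^m\, .\label{eq:RingUpper}
\end{align}
\end{lemma}
\begin{proof}
The identity in Eq.~(\ref{eq:RingLower}) follows by expanding
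$\bA=\sum_i(\bv^{\otimes r})_i\,\bX_i$. The inequality holds since $\bA$ is symmetric and $m$ is
even.

Consider next the symmetric $d^2\times d^2$ matrix $\bE=\sum_{i}\bX_i\otimes\bX_i$. Since
$\Tr(\bB)^2=\Tr(\bB\otimes\bB)$ for any square matrix $\bB$,
\begin{align}\label{eq:Transfer}
\|\bc\|_2^2=\Tr(\bE^m)\le d^2\,\|\bE\|_{op}^m\, .
\end{align}
The matrix $\bE$ is the contraction of $\bX^{\boxtimes 2}$ with $r$ copies of
$\boldsymbol{\iota}$. So Eq.~(\ref{eq:Contract}) gives $\|\bE\|_{op}\le n^{r/2}\rho(\bX)^2$, and
Eq.~(\ref{eq:RingUpper}) follows.
\end{proof}

\subsection{Order three}\label{sec:Three}

Let $\bT\in\reals^{n}\otimes\reals^{n_2}\otimes\reals^{n_3}$ be arbitrary. We order the modes so
that $n$ is the smallest dimension, and set $d=n_2+n_3$. From the slices
$\bT_i\in\reals^{n_2\times n_3}$ we form the tensor $\bX\in\reals^n\otimes\reals^d\otimes\reals^d$
with symmetric slices
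\begin{align}\label{eq:Dilation}
\bX_i=\begin{pmatrix}0&\bT_i\\ \bT_i^{\sT}&0\end{pmatrix}\, .
\end{align}
We have $\|\bX(\bv)\|_{op}=\|\bT(\bv)\|_{op}$ for every $\bv\in\reals^n$, so
$\|\bX\|_{op}=\|\bT\|_{op}$. Define $\bM$ by \ref{eq:Ring}, and let
\begin{align}
Q_m(\bT)\equiv\|\bM\|_{op}^{1/(2m)}\, .
\end{align}
This number can be computed in time $d^{O(m)}$. If the slices of $\bT$ are already symmetric, the
next theorem and its proof also apply with $\bX=\bT$ and $d=n_2$.

\begin{theorem}\label{th:Three}
For every $\bT$ and every even $m\ge 2$,
\begin{align}
\|\bT\|_{op}\le Q_m(\bT)\le 27\,d^{1/(2m)}\,n^{3/8}\,\|\bT\|_{op}\, .
\end{align}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:Three}]
Note that $\bM=\bX^{\boxtimes m}(\bc)$, where $\bc$ is the ring vector for $r=1$.

Given a unit vector $\bu\in\reals^d$, define $\bg\in\reals^n$ by $g_i=\<\bu,\bX_i\bu\>$. Since the
slices are symmetric,
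\begin{align}
\|\bX\|_{op}=\max_{\|\bv\|_2=\|\bu\|_2=1}|\<\bu,\bX(\bv)\bu\>|=\max_{\|\bu\|_2=1}\|\bg\|_2\, .
\end{align}
By Eq.~(\ref{eq:RingLower}),
\begin{align}\label{eq:Form}
\<\bu^{\otimes m},\bM\,\bu^{\otimes m}\>=\<\bc,\bg^{\otimes m}\>=\Tr\big(\bX(\bg)^m\big)
\ge\<\bu,\bX(\bg)\bu\>^m=\|\bg\|_2^{2m}\, .
\end{align}
Maximizing over $\bu$ proves the first inequality.

For the second, Eqs.~(\ref{eq:Contract}) and (\ref{eq:RingUpper}) give
\begin{align}
\|\bM\|_{op}\le\|\bc\|_2\,\rho(\bX)^m\le d\,n^{m/4}\rho(\bX)^{2m}\, .
\end{align}
Therefore $Q_m(\bT)\le d^{1/(2m)}n^{1/8}\rho(\bX)$. Finally,
$\rho(\bX)\le 27\,n^{1/4}\|\bX\|_{op}$ by Theorem \ref{th:Kron}.
\end{proof}

The large dimension $d$ enters only through the factor $d^{1/(2m)}$. This is useful for the best
separable state problem \cite{HM13}. Given a positive semidefinite operator $\bP$ on
$\complex^n\otimes\complex^n$, that problem asks for
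\begin{align}
h_{\rm Sep}(\bP)\equiv\max\big\{\<\by\otimes\bz,\bP(\by\otimes\bz)\>\;:\;
\by,\bz\in\complex^n,\;\|\by\|_2=\|\bz\|_2=1\big\}\, .
\end{align}

\begin{corollary}\label{cor:Sep}
For every $\eps\in(0,1)$, the value $h_{\rm Sep}(\bP)$ can be approximated within a factor
$O(n^{3/4+\eps})$ in time $n^{O(1/\eps)}$.
\end{corollary}
\begin{proof}
Identify $\complex^n$ with $\reals^{2n}$. The real trilinear form
$(\by,\bz,\bw)\mapsto{\rm Re}\<\bw,\bP^{1/2}(\by\otimes\bz)\>$ defines a tensor $\bT$ of dimensions
$2n\times 2n\times 2n^2$, and $\|\bT\|_{op}^2=h_{\rm Sep}(\bP)$. By Theorem \ref{th:Three}, the
number $Q_m(\bT)^2$ is within a factor $O(n^{3/4+2/m})$ of this value.
\end{proof}

\subsection{Higher orders and recursion}

Let $\bX\in\bigotimes^k\reals^n$ be symmetric, with $k\ge 3$. Set $q=(k-2)m$, and let
$\bc\in(\reals^n)^{\otimes q}$ be the ring vector for $r=k-2$ and $d=n$. We define
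\begin{align}
\Ring(\bX)\equiv\bX^{\boxtimes q}(\bc)\, .
\end{align}
This is a symmetric tensor of order $k-1$ and dimension $n^q$. For $k=3$ it is the matrix $\bM$.

\begin{lemma}\label{lem:Step}
We have
\begin{align}
\|\Ring(\bX)\|_{op}\ge\|\bX\|_{op}^{(k-1)m}\, ,\qquad
\rho(\Ring(\bX))\le n^{1+q/4}\,\rho(\bX)^{(k-1)m}\, .
\end{align}
\end{lemma}
\begin{proof}
Take $\bv$ and $\beta$ as in Eq.~(\ref{eq:FixedPoint}). The matrix $\bA$ of Lemma \ref{lem:Ring}
satisfies $\bA\bv=\bX\{\bv\}=\beta\bv$, so $\|\bA\|_{op}\ge|\beta|$. For the unit vector
$\bw=\bv^{\otimes q}$, since $q$ and $m$ are even,
\begin{align}
\<\Ring(\bX),\bw^{\otimes(k-1)}\>=\<\bc,\bX\{\bv\}^{\otimes q}\>
=\beta^q\<\bc,\bv^{\otimes q}\>\ge\beta^{q+m}\, .
\end{align}
As $q+m=(k-1)m$, this is the first claim. The second follows from Lemma \ref{lem:Contract} and
Eq.~(\ref{eq:RingUpper}).
\end{proof}

The algorithm applies $\Ring$ until a matrix remains. Formally, for a symmetric tensor of order $k$
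we set
\begin{align}
U_m(\bX)\equiv\begin{cases}
\|\bX\|_{op}&\text{if $k=2$,}\\
U_m(\Ring(\bX))^{1/((k-1)m)}&\text{if $k\ge 3$.}
\end{cases}
\end{align}
The final matrix has dimension $N=n^{(k-2)!\,m^{k-2}}$. The whole computation takes time polynomial
in $N$, and so polynomial in $n$ for fixed $k$ and $m$.

\begin{theorem}\label{th:General}
For every symmetric $\bX\in\bigotimes^k\reals^n$ with $k\ge 3$, and every even $m\ge 2$,
\begin{align}
\|\bX\|_{op}\le U_m(\bX)\le 3^k\,n^{3(k-2)/8+1/m}\,\|\bX\|_{op}\, .
\end{align}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:General}]
The first inequality follows from Lemma \ref{lem:Step} by induction on $k$. We also show by
induction that, in every dimension,
\begin{align}\label{eq:Induction}
U_m(\bX)\le n^{e_k}\rho(\bX)\, ,\qquad e_k\equiv\frac{k-2}{8}+\frac{k-2}{(k-1)m}\, .
\end{align}
For $k=2$ this reads $\|\bX\|_{op}\le\rho(\bX)$. For $k\ge 3$, the induction hypothesis in
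dimension $n^q$ and Lemma \ref{lem:Step} give
\begin{align}
U_m(\bX)^{(k-1)m}\le n^{qe_{k-1}}\rho(\Ring(\bX))\le n^{qe_{k-1}+q/4+1}\rho(\bX)^{(k-1)m}\, .
\end{align}
The exponent of $n$ equals
\begin{align}
\frac{(k-2)(k-3)m}{8}+(k-3)+\frac{(k-2)m}{4}+1=(k-1)m\,e_k\, ,
\end{align}
which proves Eq.~(\ref{eq:Induction}). We conclude by applying Theorem \ref{th:Kron} once, to the
original tensor.
\end{proof}

\begin{remark}
Symmetry is no restriction. Given any $\bT\in\bigotimes^k\reals^n$, let $\bX$ be the symmetric
tensor of dimension $kn$ defined by
$\<\bX,\bw^{\otimes k}\>=\<\bT,\bw_1\otimes\cdots\otimes\bw_k\>$, where $\bw=(\bw_1,\dots,\bw_k)$.
Eq.~(\ref{eq:Banach}) and the inequality of arithmetic and geometric means give
$\|\bT\|_{op}=k^{k/2}\|\bX\|_{op}$. Hence $k^{k/2}U_m(\bX)$ approximates $\|\bT\|_{op}$ with ratio
$3^k(kn)^{3(k-2)/8+1/m}$.
\end{remark}

\subsection{Comparison with plain unfolding}

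Consider the symmetric case $k=3$. The plain unfolding of $\bX$ is an $n\times n^2$ matrix, so its
norm is at least $\|\bX\|_F/\sqrt{n}$. For a Gaussian tensor this exceeds $\|\bX\|_{op}$ by a factor
of order $\sqrt{n}$. The square matrix $\bE$ in Eq.~(\ref{eq:Transfer}) does no better, because
$\<\boldsymbol{\iota},\bE\,\boldsymbol{\iota}\>=\|\bX\|_F^2$. For random inputs one can subtract
the known large part of $\bE$ \cite{HSS15}. For an arbitrary input, nothing is known in advance
about the large eigenvalues of $\bE$.

The matrix $\bM$ is the square unfolding of a tensor of order $2m$, made of $2m$ copies of $\bX$.
The $m$ copies on the ring are controlled by $\|\bE\|_{op}^{1/2}$, and each loses at most
$O(n^{1/2})$. The other $m$ copies are controlled by $\rho(\bX)$, and each loses at most
$O(n^{1/4})$. The exponent $3/8$ is the average of these two.

\subsection{Related work}

The closest earlier results are the following.
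\begin{itemize}
\item Khot and Naor \cite{KN08} obtained the ratio $O(\sqrt{n/\log n})$ for cubic forms over the
hypercube. On the sphere, So \cite{So11} obtained $O((n/\log n)^{(k-2)/2})$. He, Hu, Jiang and Li
\cite{HHJL23} matched this ratio for the nuclear norm.
\item Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani \cite{BGGLT17} obtained the ratio
$O((n/D)^{(k-2)/2})$ in time $n^{O(D)}$. For cubic forms, Hsieh, Kothari, Pesenti and Trevisan
\cite{HKPT24} obtained $O(\sqrt{n/D})$ in time $2^{O(D)}{\rm poly}(n)$. With these bounds, any
polynomial gain requires $D$ to be a power of $n$.
\item Better ratios are known for special classes of inputs. These include polynomials with
nonnegative coefficients \cite{BGGLT17}, and the tensors that arise from $2\to q$ norms of
matrices \cite{HT26}.
\item Matrices built from networks of copies of a tensor were used for random inputs in
\cite{HSSS16,MW19}. Hierarchies based on several copies, which converge to the operator norm, are
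developed in \cite{WRGYG26}.
\end{itemize}

\section{Semidefinite relaxations}\label{sec:SoS}

Let $\bT$, $n$ and $d$ be as in Section \ref{sec:Three}. We consider real polynomials in
$\bx\in\reals^n$, $\by\in\reals^{n_2}$ and $\bz\in\reals^{n_3}$. A \emph{pseudo-expectation} of
even degree $D$ is a linear functional $\pE$ on polynomials of degree at most $D$ such that:
\begin{enumerate}
\item $\pE[1]=1$, and $\pE[h^2]\ge 0$ whenever $\deg h\le D/2$;
\item $\pE[h\,\|\bx\|_2^2]=\pE[h\,\|\by\|_2^2]=\pE[h\,\|\bz\|_2^2]=\pE[h]$ whenever
$\deg h\le D-2$.
\end{enumerate}
The sum-of-squares relaxation $\SoS_D(\bT)$ is the maximum of
$\pE\<\bT,\bx\otimes\by\otimes\bz\>$ over these functionals. It is a semidefinite program of size
$d^{O(D)}$.

\begin{theorem}\label{th:SoS}
If $m\ge 2$ is a power of two, then for every $\bT$,
\begin{align}
\|\bT\|_{op}\le\SoS_{4m}(\bT)\le Q_m(\bT)\le 27\,d^{1/(2m)}\,n^{3/8}\,\|\bT\|_{op}\, .
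\end{align}
\end{theorem}

The proof is in Appendix \ref{app:SoS}. On Gaussian $n\times n\times n$ tensors, relaxations of
constant degree are known to lose a factor $n^{1/4-o(1)}$ \cite{HKPRSS17}. The best exponent that
constant degree can approach in the worst case therefore lies between $1/4$ and $3/8$. In
particular, it is not $1/2$.

Since the relaxation is convex, it also approximates the dual norm. The \emph{nuclear norm}
$\|\bY\|_*$ is the norm whose unit ball $B_*$ is the convex hull of the tensors
$\bx\otimes\by\otimes\bz$ with unit factors. Let $\cK$ be the set of tensors
$\pE[\bx\otimes\by\otimes\bz]$, where $\pE$ ranges over pseudo-expectations of degree $4m$. Define
$\nu_m(\bY)=\inf\{t\ge 0:\bY\in t\cK\}$. This is again the value of a semidefinite program of size
$d^{O(m)}$, whose variable is the functional $t\,\pE$.

\begin{corollary}
Let $m\ge 2$ be a power of two, and $\alpha=27\,d^{1/(2m)}n^{3/8}$. Then, for every $\bY$,
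\begin{align}
\nu_m(\bY)\le\|\bY\|_*\le\alpha\,\nu_m(\bY)\, .
\end{align}
\end{corollary}
\begin{proof}
The set $\cK$ is convex and contains every product of unit vectors, so $B_*\subseteq\cK$. The
support functions of $B_*$ and $\cK$ are $\|\cdot\|_{op}$ and $\SoS_{4m}$. Hence Theorem
\ref{th:SoS} gives $\cK\subseteq\alpha B_*$.
\end{proof}

\section{Open questions}

Three questions remain.
\begin{itemize}
\item Can vectors attaining the ratio $n^{3/8+\eps}$ be found in polynomial time? The proof of
Theorem \ref{th:Kron} optimizes over an unbounded number of copies, and does not give an efficient
rounding procedure.
\item Is the exponent $(k-2)/4$ of the Gaussian model achievable for every tensor? Since Theorem
\ref{th:Kron} has that exponent, our method would have to avoid the factor $n^{(k-2)/8}$ in
Eq.~(\ref{eq:Induction}).
\item Does a similar improvement hold over the hypercube, in the setting of \cite{KN08}?
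\end{itemize}

\appendix

\section{Kronecker powers: Proof of Theorem \ref{th:Kron}}\label{app:Kron}

In this appendix $\bX\neq 0$ is a fixed real tensor, while other vectors and matrices may be
complex. Inner products are antilinear in the first argument. For a complex tensor $\bY$, we let
$\|\bY\|_{\complex}$ be the maximum of $|\<\bY,\bx_1\otimes\cdots\otimes\bx_k\>|$ over complex unit
vectors.

\subsection{A bound for one copy}

\begin{lemma}\label{lem:One}
For positive semidefinite matrices $\bB_j\in\complex^{n_j\times n_j}$,
\begin{align}
\<\bX,(\bB_1\otimes\cdots\otimes\bB_k)\bX\>\le 2^{k-2}(n_1\cdots n_{k-2})^{1/2}\,
\|\bX\|_{op}^2\prod_{j=1}^k\|\bB_j\|_F\, .
\end{align}
\end{lemma}
\begin{proof}
Diagonalize $\bB_1,\dots,\bB_{k-2}$. The left-hand side becomes a combination of terms
$\<\bA,(\bB_{k-1}\otimes\bB_k)\bA\>$, where each matrix $\bA$ is a contraction of $\bX$ with $k-2$
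complex unit vectors. The coefficients are nonnegative, and their sum is
\begin{align}
\prod_{j\le k-2}\Tr(\bB_j)\le\prod_{j\le k-2}\sqrt{n_j}\,\|\bB_j\|_F\, .
\end{align}
The real and imaginary parts of a complex unit vector have norms adding up to at most $\sqrt{2}$.
A real matrix has the same operator norm over $\reals$ and over $\complex$. Hence
Eq.~(\ref{eq:Contract}) gives $\|\bA\|_{op}^2\le 2^{k-2}\|\bX\|_{op}^2$. It remains to note that
\begin{align*}
\<\bA,(\bB_{k-1}\otimes\bB_k)\bA\>=\Tr\big(\bA^*\bB_{k-1}\bA\,\bB_k^{\sT}\big)
\le\|\bA\|_{op}^2\,\|\bB_{k-1}\|_F\,\|\bB_k\|_F\, .
\end{align*}
\end{proof}

\subsection{A penalized problem}

Let $\cT$ be the set of tensors
\begin{align}\label{eq:Family}
\exp\Big(-\frac14\sum_{j=1}^k\|\bH_j-\id\|_F^2\Big)\,
\big(\bH_1^{1/2}\otimes\cdots\otimes\bH_k^{1/2}\big)\bX\, ,
\end{align}
where each $\bH_j\in\complex^{n_j\times n_j}$ is positive semidefinite. The set $\cT$ is bounded
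and contains $\bX$. Since $\bX$ is real, it is closed under complex conjugation. Define $F_0=1$ and
\begin{align}\label{eq:Fp}
F_p\equiv\max\big\{\|\bY_1\boxtimes\cdots\boxtimes\bY_p\|_{\complex}\;:\;
\bY_1,\dots,\bY_p\in\cT\big\}\, .
\end{align}
The maximum is positive. It is attained, because the tensor (\ref{eq:Family}) tends to zero when
any $\bH_j$ tends to infinity.

Taking tensor products of maximizing vectors shows that $F_{p+p'}\ge F_pF_{p'}$. Also
$F_p\le(\sup_{\bY\in\cT}\|\bY\|_F)^p$. By Fekete's lemma,
\begin{align}\label{eq:Fekete}
f\equiv\sup_{p\ge 1}F_p^{1/p}=\lim_{p\to\infty}F_p^{1/p}\in(0,\infty)\, .
\end{align}
Clearly $\rho(\bX)\le f$, so it is enough to bound $f$.

Fix $p$ and a maximizer in Eq.~(\ref{eq:Fp}). It consists of matrices $\bH_{j,\ell}$, with
$j\in[k]$ and $\ell\in[p]$, which define $\bY_1,\dots,\bY_p$, and of unit vectors
$\bx_j\in(\complex^{n_j})^{\otimes p}$. They satisfy
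\begin{align}
F_p=\big|\<\bY_1\boxtimes\cdots\boxtimes\bY_p,\;\bx_1\otimes\cdots\otimes\bx_k\>\big|\, .
\end{align}
Let $\sigma_{j,\ell}$ be the partial trace of $\bx_j\bx_j^*$ over all copies except the $\ell$-th.
It is a positive semidefinite $n_j\times n_j$ matrix of trace one.

\begin{lemma}\label{lem:Opt}
For all $j,\ell$ we have $\id\preceq\bH_{j,\ell}\preceq 2\,\id$. Moreover, for every $j$ and all
Hermitian matrices $\bO_1,\dots,\bO_p\succeq-\id$,
\begin{align}\label{eq:SubG}
\Big\<\bx_j,\bigotimes_{\ell=1}^p(\id+\bO_\ell)\,\bx_j\Big\>\le
\exp\Big\{\sum_{\ell=1}^p\Big(\Tr(\sigma_{j,\ell}\bO_\ell)+2\|\bO_\ell\|_F^2\Big)\Big\}\, .
\end{align}
\end{lemma}
\begin{proof}
Freeze the variables of all modes other than $j$, and drop the index $j$. Write
$\bH=\bH_1\otimes\cdots\otimes\bH_p$, where the subscript now labels copies. For some fixed vector
$\bw$, the objective equals
\begin{align}
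|\<\bw,\bH^{1/2}\bx\>|\,\exp\Big(-\frac14\sum_{\ell}\|\bH_\ell-\id\|_F^2\Big)\, .
\end{align}
Thus $\bx=\bH^{1/2}\bw/\|\bH^{1/2}\bw\|_2$ up to a phase, and $\bH_1,\dots,\bH_p$ maximize
\begin{align}\label{eq:Reduced}
\<\bw,\bH\bw\>\,\exp\Big(-\frac12\sum_{\ell}\|\bH_\ell-\id\|_F^2\Big)
\end{align}
over positive semidefinite matrices.

As a function of $\bH_\ell$ alone, $\<\bw,\bH\bw\>=\Tr(\tau_\ell\bH_\ell)$ for some nonzero
positive semidefinite matrix $\tau_\ell$. Among Hermitian matrices with $\|\bH_\ell-\id\|_F=t$,
this trace is uniquely maximized by $\id+t\,\tau_\ell/\|\tau_\ell\|_F$, which is feasible. Hence
$\bH_\ell\succeq\id$. In particular $\bH_\ell$ is an interior point of the feasible cone, and
setting the gradient to zero gives
\begin{align}\label{eq:Stationary}
\bH_\ell-\id=\frac{\tau_\ell}{\Tr(\tau_\ell\bH_\ell)}\, .
\end{align}
The right-hand side is positive semidefinite with trace at most one, so
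$\bH_\ell\preceq 2\,\id$.

Now let $\Delta_\ell=\bH_\ell^{1/2}\bO_\ell\bH_\ell^{1/2}$. Then
$\bH_\ell+\Delta_\ell\succeq 0$ and $\|\Delta_\ell\|_F\le 2\|\bO_\ell\|_F$. By the formula for
$\bx$ and Eq.~(\ref{eq:Stationary}),
\begin{align}
\Tr(\sigma_\ell\bO_\ell)=\frac{\Tr(\tau_\ell\Delta_\ell)}{\Tr(\tau_\ell\bH_\ell)}
=\Tr\big((\bH_\ell-\id)\Delta_\ell\big)\, .
\end{align}
Replacing every $\bH_\ell$ by $\bH_\ell+\Delta_\ell$ cannot increase (\ref{eq:Reduced}). Therefore
\begin{align}
\Big\<\bx,\bigotimes_{\ell}(\id+\bO_\ell)\,\bx\Big\>
=\frac{\<\bw,\bigotimes_{\ell}(\bH_\ell+\Delta_\ell)\,\bw\>}{\<\bw,\bH\bw\>}
\le\exp\Big\{\sum_\ell\Big(\Tr\big((\bH_\ell-\id)\Delta_\ell\big)
+\frac12\|\Delta_\ell\|_F^2\Big)\Big\}\, ,
\end{align}
and Eq.~(\ref{eq:SubG}) follows.
\end{proof}

We need the same type of estimate for two replicas of $\bx_j$. In the next lemma, the operator
$\bV_\ell$ acts jointly on the $\ell$-th copy in each of the two replicas.

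\begin{lemma}\label{lem:Two}
For every $b>0$ there are $\kappa,\delta_0>0$, depending only on $b$ and $n_j$, with the following
property. Let $\bV_1,\dots,\bV_p$ be Hermitian operators on
$\complex^{n_j}\otimes\complex^{n_j}$ with $\|\bV_\ell\|_{op}\le b$, and let
$0<\delta\le\delta_0$. Then
\begin{align}\label{eq:Two}
\Big\<\bx_j\otimes\bx_j,\bigotimes_{\ell=1}^p(\id+\delta\bV_\ell)\,(\bx_j\otimes\bx_j)\Big\>\le
\exp\Big\{\delta\sum_{\ell=1}^p\Tr\big(\bV_\ell(\sigma_{j,\ell}\otimes\sigma_{j,\ell})\big)
+\kappa\,\delta^2p\Big\}\, .
\end{align}
\end{lemma}
\begin{proof}
Drop the index $j$. Choose positive definite matrices $\bP_1,\dots,\bP_{n^2}$ that sum to $\id$
and form a basis of the real space of Hermitian $n\times n$ matrices. To obtain them, take any
basis of positive definite matrices, and multiply each on both sides by the inverse square root of
their sum.

We can write $\bV_\ell=\sum_a\bO_{\ell,a}\otimes\bP_a$ with $\bO_{\ell,a}$ Hermitian. These
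coefficients depend linearly on $\bV_\ell$, so $\|\bO_{\ell,a}\|_F\le b_1$ for a constant $b_1$
depending only on $b$ and $n$. Set $\delta_0=1/(2b_1)$. Since
$\id+\delta\bV_\ell=\sum_a(\id+\delta\bO_{\ell,a})\otimes\bP_a$, the left-hand side of
Eq.~(\ref{eq:Two}) equals
\begin{align}\label{eq:Expand}
\sum_{a_1,\dots,a_p}\Big\<\bx,\bigotimes_\ell(\id+\delta\bO_{\ell,a_\ell})\,\bx\Big\>\,
\Big\<\bx,\bigotimes_\ell\bP_{a_\ell}\,\bx\Big\>\, .
\end{align}
The second factor in each term is nonnegative. Let $t_{\ell,a}=\Tr(\sigma_\ell\bO_{\ell,a})$, so
that $|t_{\ell,a}|\le b_1$. By Lemma \ref{lem:Opt} and the inequality $e^s\le(1+s)e^{s^2}$ for
$|s|\le 1/2$, the first factor is at most
$e^{3b_1^2\delta^2p}\prod_\ell(1+\delta\,t_{\ell,a_\ell})$. Summing over $a_1,\dots,a_p$, we bound
(\ref{eq:Expand}) by
\begin{align}
e^{3b_1^2\delta^2p}\,\Big\<\bx,\bigotimes_\ell(\id+\delta\bO'_\ell)\,\bx\Big\>\, ,\qquad
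\bO'_\ell\equiv\sum_at_{\ell,a}\bP_a\, .
\end{align}
We have $-b_1\id\preceq\bO'_\ell\preceq b_1\id$ and
$\Tr(\sigma_\ell\bO'_\ell)=\Tr(\bV_\ell(\sigma_\ell\otimes\sigma_\ell))$. A second application of
Lemma \ref{lem:Opt} proves the claim, with $\kappa=(3+2n)b_1^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:Kron}}

Let $\Lambda=3^k(n_1\cdots n_{k-2})^{1/4}\|\bX\|_{op}$. We will show that $f\le\Lambda$. For the
maximizer fixed above, define
\begin{align}
\bD_{j,\ell}\equiv\big(\sigma_{j,\ell}+\id/n_j\big)^{1/2}\, .
\end{align}
This matrix commutes with $\sigma_{j,\ell}$ and satisfies
\begin{align}\label{eq:Dprops}
\|\bD_{j,\ell}\|_F=\sqrt{2}\, ,\qquad\|\bD_{j,\ell}^{-1}\|_{op}^2\le n_j\, ,\qquad
\Tr\big(\bD_{j,\ell}^{-2}\sigma_{j,\ell}^2\big)\le 1\, .
\end{align}
Apply Lemma \ref{lem:One} with $\bB_j=\bH_{j,\ell}^{1/2}\bD_{j,\ell}\bH_{j,\ell}^{1/2}$, whose
Frobenius norm is at most $2\sqrt{2}$ by Lemma \ref{lem:Opt}. The exponential factor in
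Eq.~(\ref{eq:Family}) is at most one, and $4\sqrt{2}\le 9$. Hence, for every $\ell$,
\begin{align}\label{eq:Single}
\<\bY_\ell,(\bD_{1,\ell}\otimes\cdots\otimes\bD_{k,\ell})\bY_\ell\>\le\Lambda^2\, .
\end{align}

\medskip\noindent\emph{Step 1: Unfolding along a set of copies.}
Let $S\subseteq[p]$. Write $\bY_S$ for the Kronecker product of the $\bY_\ell$ with $\ell\in S$,
and define $\bY_{S^c}$ likewise. Empty products equal $1$. Set
\begin{align}
\bD_{j,S}=\bigotimes_{\ell\in S}\bD_{j,\ell}\, ,\qquad
\bz_j=\big(\bD_{j,S}^{-1/2}\otimes\id_{S^c}\big)\bx_j\, ,\qquad
\bY'_S=\Big(\bigotimes_{j=1}^k\bD_{j,S}^{1/2}\Big)\bY_S\, .
\end{align}
Then $F_p=|\<\bY'_S\boxtimes\bY_{S^c},\bz_1\otimes\cdots\otimes\bz_k\>|$, and
Eq.~(\ref{eq:Single}) gives $\|\bY'_S\|_F^2\le\Lambda^{2|S|}$. Let $\bG_{j}(S)$ be the partial
trace of $\bz_j\bz_j^*$ over the copies in $S$. The Cauchy--Schwarz inequality, applied to the
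indices of the copies in $S$, yields
\begin{align}
F_p^2\le\|\bY'_S\|_F^2\;
\big\<\bY_{S^c},\big(\bG_1(S)\otimes\cdots\otimes\bG_k(S)\big)\bY_{S^c}\big\>\, .
\end{align}
Regard each matrix $\bG_j(S)$ as a vector. The last inner product is then
\begin{align}
\big\<\bY_{S^c}\boxtimes\overline{\bY_{S^c}},\;\bG_1(S)\otimes\cdots\otimes\bG_k(S)\big\>\, .
\end{align}
The first argument is a Kronecker product of $2(p-|S|)$ elements of $\cT$. By
Eqs.~(\ref{eq:Fp}) and (\ref{eq:Fekete}), we conclude that
\begin{align}\label{eq:Reflect}
F_p^2\le\Lambda^{2|S|}\,f^{2(p-|S|)}\prod_{j=1}^k\|\bG_j(S)\|_F\, .
\end{align}

\medskip\noindent\emph{Step 2: A sparse random set.}
Let $\sigma_{j,S}$ be the partial trace of $\bx_j\bx_j^*$ over the copies outside $S$. The two
complementary partial traces of $\bz_j\bz_j^*$ have the same nonzero eigenvalues, so
$\|\bG_j(S)\|_F^2=\Tr\big((\bD_{j,S}^{-1}\sigma_{j,S})^2\big)$.

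Let $\Pi$ be the operator that swaps the two factors of $\complex^{n_j}\otimes\complex^{n_j}$, and
set $\bW_{j,\ell}=(\bD_{j,\ell}^{-1}\otimes\bD_{j,\ell}^{-1})\Pi$. The identity
$\Tr((\bA\otimes\bB)\Pi)=\Tr(\bA\bB)$ gives
\begin{align}
\|\bG_j(S)\|_F^2=\Big\<\bx_j\otimes\bx_j,\Big(\bigotimes_{\ell\in S}\bW_{j,\ell}\otimes
\id_{S^c}\Big)(\bx_j\otimes\bx_j)\Big\>\, .
\end{align}
The operator $\bW_{j,\ell}$ is Hermitian, being a product of commuting Hermitian operators. By
Eq.~(\ref{eq:Dprops}), it satisfies $\|\bW_{j,\ell}\|_{op}\le n_j$ and
$\Tr(\bW_{j,\ell}(\sigma_{j,\ell}\otimes\sigma_{j,\ell}))\le 1$.

Now let $S$ contain each $\ell\in[p]$ independently with probability $\delta$. We apply Lemma
\ref{lem:Two} with $\bV_\ell=\bW_{j,\ell}-\id$ and $b=n_j+1$. There are $\kappa$ and
$\delta_0\in(0,1)$, depending only on $n_1,\dots,n_k$, such that for all $\delta\le\delta_0$ and
all $j$,
\begin{align}\label{eq:Sparse}
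\E\,\|\bG_j(S)\|_F^2=\Big\<\bx_j\otimes\bx_j,\bigotimes_{\ell=1}^p
\big(\id+\delta(\bW_{j,\ell}-\id)\big)(\bx_j\otimes\bx_j)\Big\>\le e^{\kappa\delta^2p}\, .
\end{align}

\medskip\noindent\emph{Step 3: Passing to the limit.}
Take logarithms in Eq.~(\ref{eq:Reflect}), and then expectations over $S$. Since
$\E|S|=\delta p$, Jensen's inequality and Eq.~(\ref{eq:Sparse}) give
\begin{align}
\frac1p\log F_p\le\delta\log\Lambda+(1-\delta)\log f+\frac{k\kappa\delta^2}{4}\, .
\end{align}
The constants $\kappa$ and $\delta_0$ do not depend on $p$. Letting $p\to\infty$ and using
Eq.~(\ref{eq:Fekete}), we get $\log f\le\log\Lambda+k\kappa\delta/4$. Letting $\delta\to 0$ gives
$\rho(\bX)\le f\le\Lambda$. \qed

\section{Sum of squares: Proof of Theorem \ref{th:SoS}}\label{app:SoS}

Evaluation at a triple of unit vectors is a pseudo-expectation, which gives the first inequality.
The last one is Theorem \ref{th:Three}. It remains to prove that every $\pE$ of degree $4m$
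satisfies
\begin{align}\label{eq:SoSGoal}
\big(\pE\<\bT,\bx\otimes\by\otimes\bz\>\big)^{2m}\le\|\bM\|_{op}\, .
\end{align}
We use two standard facts. First, $(\pE h)^2\le\pE[h^2]$ when $\deg h\le 2m$. Second, by Lagrange's
identity, $\|\bv\|_2^2\|\bw\|_2^2-\<\bv,\bw\>^2$ is a sum of squares for any vectors of polynomials
$\bv$ and $\bw$.

Let $\bX$ be given by Eq.~(\ref{eq:Dilation}), and set $\bu=(\by,\bz)/\sqrt{2}$. Then
$\pE[h\,\|\bu\|_2^2]=\pE[h]$ whenever $\deg h\le 4m-2$. Define
\begin{align}
g_i=\<\bu,\bX_i\bu\>=\<\by,\bT_i\bz\>\, ,\qquad\bA=\bX(\bg)\, ,\qquad a_r=\<\bu,\bA^r\bu\>\, .
\end{align}
The entries of $\bA$ are quadratic, so $\deg a_r\le 2r+2$. Also $a_1=\|\bg\|_2^2$ and
$\<\bT,\bx\otimes\by\otimes\bz\>=\<\bx,\bg\>$. The two facts give
\begin{align}
\big(\pE\<\bx,\bg\>\big)^2\le\pE\big[\|\bx\|_2^2\|\bg\|_2^2\big]=\pE[a_1]\, .
\end{align}
Since $m$ is a power of two, repeated squaring yields
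\begin{align}\label{eq:SoS1}
\big(\pE\<\bx,\bg\>\big)^{2m}\le\pE[a_1^m]\, .
\end{align}

Next, let $r\in\{1,2,4,\dots,m/2\}$ and $s=m/(2r)$. Put
$b_r=\|\bu\|_2^2\,\|\bA^r\bu\|_2^2=\|\bu\|_2^2\,a_{2r}$. Both $b_r$ and $b_r-a_r^2$ are sums of
squares. Therefore so is
\begin{align}
b_r^s-a_r^{2s}=(b_r-a_r^2)\sum_{t=0}^{s-1}b_r^t\,a_r^{2(s-1-t)}\, ,
\end{align}
whose degree is at most $s(4r+4)\le 4m$. It follows that
$\pE[a_r^{m/r}]\le\pE[b_r^s]=\pE[a_{2r}^{m/(2r)}]$. Chaining these inequalities over $r$, we get
\begin{align}\label{eq:SoS2}
\pE[a_1^m]\le\pE[a_m]\, .
\end{align}

Finally, $a_m=\|\bA^{m/2}\bu\|_2^2$. Lagrange's identity, applied to each row of $\bA^{m/2}$, shows
that $\|\bu\|_2^2\,\Tr(\bA^m)-a_m$ is a sum of squares of degree at most $2m+2$. The equality
$\Tr(\bA^m)=\<\bu^{\otimes m},\bM\bu^{\otimes m}\>$ from Eq.~(\ref{eq:Form}) is a polynomial
identity, and the matrix $\|\bM\|_{op}\,\id-\bM$ is positive semidefinite. Hence
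\begin{align}\label{eq:SoS3}
\pE[a_m]\le\pE\,\<\bu^{\otimes m},\bM\bu^{\otimes m}\>\le\|\bM\|_{op}\;\pE\big[\|\bu\|_2^{2m}\big]
=\|\bM\|_{op}\, .
\end{align}
Eqs.~(\ref{eq:SoS1}), (\ref{eq:SoS2}) and (\ref{eq:SoS3}) prove Eq.~(\ref{eq:SoSGoal}). \qed

\end{document}
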